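# A Tighter Outer Bound for Distributed Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed index coding with $n$ messages and $m$ servers. The polymatroidal outer bound of Sadeghi, Arbabjolfaei, and Kim treats each subset of the messages separately and pools the servers that touch it. We give an outer bound that is never looser. It uses one set function on the messages, subject to junction tree inequalities and an entropic constraint. For every large $m$, we construct a problem with at most $m$ servers whose symmetric capacity the new bound determines up to a factor $1+o(1)$. The earlier polymatroidal bounds overestimate this capacity by a factor of order $m/\log m$. This remains true when the grouping polymatroidal bound of Liu et al. is combined with the exact capacity regions of all pooled centralized subproblems, and no outer bound can gain more than a factor $m$ over that combination. When the message sets of the servers form a β-acyclic hypergraph, a linear version of the new bound equals the linear capacity region for every side information graph.

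## I. Introduction

In index coding [1], a server broadcasts to receivers that already know some of the messages. In the distributed problem [2], [3], the messages are spread over several servers, each with its own link. Sadeghi, Arbabjolfaei, and Kim [3] extended the polymatroidal outer bound to this setting. They also found a three-message problem that needs a separate converse.

Liu, Sadeghi, Arbabjolfaei, and Kim [4] subsequently developed the grouping polymatroidal bound, the strongest polymatroidal bound that we know for the problem. Non-Shannon inequalities give further improvements for some centralized problems [5]–[7], and any such result can be applied after pooling servers. Our benchmark therefore combines the bound of [4] with the *exact* capacity regions of all pooled subproblems.

We first derive an outer bound that implies the one in [3] (Theorem 1). We then show that on suitable problems it beats the benchmark by a factor $\Omega(m/\log m)$ and is asymptotically tight (Theorem 5). The gain of any outer bound is at most $m$. For equal capacities and the amount of replication in our construction, the gain we obtain is optimal up to a constant (Proposition 7). Finally, we show that the linear version of the bound is exact for linear codes on β-acyclic server families, such as intervals or root-to-leaf paths of a tree (Theorem 8).

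The use of a single set function, and its additivity over message sets that no server joins, appear in [4]. Theorem 1 can be viewed as a relaxation of Yeung's implicit outer bound for network coding [8], with $n$ random variables in place of $n+m$. The amplification by lexicographic products follows [5]. The new elements are the junction tree inequalities, the row construction behind Theorem 5, and the matching inner bounds. We do not claim that Theorem 1 implies the bound of [4] on every problem.

Throughout, $[n]=\{1,\dots,n\}$, $w(S)=\sum_{j\in S}w_j$, and $f(A\mid B)=f(A\cup B)-f(B)$. A *polymatroid* is a monotone submodular set function with $f(\emptyset)=0$. Logarithms are to base 2.

## II. System Model and Problem Setup

The messages $x_j\in\{0,1\}^{t_j}$, $j\in[n]$, are independent and uniform. Receiver $j$ wants $x_j$ and knows the messages in $A_j$. Let $B_j=[n]\setminus(A_j\cup\{j\})$. The side information graph $G$ has an edge $i\to j$ when $i\in A_j$.

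The servers of positive capacity form a family $\mathcal J$ of $m$ subsets of $[n]$. Repeated sets are allowed, since they can be merged. Server $J$ broadcasts $u_J$ bits computed from the messages in $J$ over a link of capacity $C_J$. Put
$$C(T)=\sum_{J:\,J\cap T\ne\emptyset}C_J .$$

A tuple $\mathbf R$ is achievable if there are codes with arbitrarily small error probability such that $t_j\ge rR_j$ and $u_J\le rC_J$ for an integer $r\ge1$. The capacity region $\mathscr C$ is the closure of the set of such tuples. The symmetric capacity is the largest $R$ with $(R,\dots,R)\in\mathscr C$. Our codes have zero error, so the results also hold under the exact recovery criterion of [3].

For a side information graph $H$, let $\beta(H)$ be the least capacity with which one server storing all messages supports unit rates.

We compare with three outer bounds.

* $\mathscr R_{\rm PM}$ is the bound of [3, Theorem 1]. For every nonempty $T$, there is a polymatroid $f_T$ on $T$ with $f_T(T)=C(T)$ and $R_j\le f_T(j\mid B_j\cap T)$ for $j\in T$.
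* $\mathscr R_{\rm cut}$ requires, for every $T$, that $(R_j)_{j\in T}$ lie in the capacity region of the centralized problem $G[T]$ with capacity $C(T)$. It contains $\mathscr C$ and is contained in $\mathscr R_{\rm PM}$.
* $\mathscr R_{\rm grp}$ is the bound of [4, Theorem 3] with its finest, and tightest, server grouping.

The last bound asks for a function $\varphi(P,K)$, $P\subseteq\mathcal J$, $K\subseteq[n]$, with $R_j\le\varphi(\mathcal J,B_j\cup\{j\})-\varphi(\mathcal J,B_j)$. The function is nonnegative and monotone in both arguments. Its value is unchanged by deleting from $P$ the servers that miss $K$, and is at most the total capacity of the remaining ones. It is additive over disjoint sets $K,K'$ when no server of $P$ meets both. Finally,
$$\varphi(P\cup P',K\cap K')+\varphi(P\cap P',K\cup K')\le\varphi(P,K)+\varphi(P',K').\tag{1}$$

## III. Outer Bounds

A set function is *almost entropic* if it is a limit of entropy functions. These functions form a closed convex cone [8]. Call a polymatroid $f$ on $V$ *co-entropic* if, for some weights $w_j$,
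$$h(S)=w(S)+f(V\setminus S)-f(V)\tag{2}$$
is almost entropic.

For subsets $P_1,\dots,P_k$ of $[n]$, $k\ge0$, let $S_i=P_i\cap(P_1\cup\dots\cup P_{i-1})$. We call $(P_1,\dots,P_k)$ a *junction sequence* if each $S_i$, $i\ge2$, is contained in some $P_l$ with $l<i$. This is the running intersection property of junction trees.

**Theorem 1.** *If $\mathbf R\in\mathscr C$, then there is a polymatroid $f$ on $[n]$ such that*

1. *$R_j\le f(j\mid B_j)$ for all $j$;*
2. *for every junction sequence,*
$$f([n])\le\sum_{i=1}^k\big[f(S_i^c)-f(P_i^c)\big]+\sum_{J:\ J\not\subseteq P_i\ \forall i}C_J;\tag{3}$$
3. *$f$ is co-entropic.*

The proof is in Appendix A. Denote the resulting region by $\mathscr R^*$. Condition 3 is not a finite list of inequalities, but any finite list of information inequalities applied to (2) gives a linear programming relaxation.

The sequence $(T^c)$ gives
$$f(T)\le C(T).\tag{4}$$
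For disjoint $T_1,T_2$, the sequence $(T_2^c,T_1^c)$ gives
$$f(T_1)+f(T_2)\le f(T_1\cup T_2)+\sum_{J\text{ meets }T_1\text{ and }T_2}C_J.\tag{5}$$
For the problem $(1);(2|3);(3|2)$, inequality (5) with $T_1=\{2\}$ and $T_2=\{3\}$ yields
$$R_1+R_2+R_3\le C([3])+C_{\{2,3\}}+C_{\{1,2,3\}},$$
which is the separate converse of [3].

Lemma 9 in Appendix B shows that co-entropic functions describe centralized capacity regions exactly. Applying it to the restrictions of $f$, with (4), gives the following.

**Corollary 2.** $\mathscr R^*\subseteq\mathscr R_{\rm cut}\subseteq\mathscr R_{\rm PM}$.

To see how large the gain can be, take a side information graph $H$ on $V$ and an integer $L$. The *row problem* of $H$ has messages $(x,y)\in[L]\times V$, with row $x$ and column $y$. Receiver $(x,y)$ has the interfering set
$$B_{(x,y)}=([L]\setminus\{x\})\times B_y,$$
where $B_y$ refers to $H$. In particular, it knows the rest of its row and of its column.

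A single server has two natural codes at unit rates.

* The *row code* sends the XOR of each row and costs one unit per row.
* The *column code* takes the XOR of each column and applies an optimal code for $H$ to the results. It costs $\beta(H)$.

Both codes also work for any subset of the messages. The row code is cheap on a few rows and the column code is cheap on many. The next result shows that one function $f$ cannot have both advantages.

**Corollary 3.** *In the row problem of $H$, let $\Gamma=\max_xC(\{x\}\times V)$. If $(R,\dots,R)\in\mathscr R^*$, then*
$$R\le\frac{\Gamma}{\beta(H)}+\frac{|V|\,C([n])}{L}.\tag{6}$$
*If $H$ has no edges, then $R\le\Gamma/|V|+C([n])/L$.*

*Proof.* Fix $y$. Let $Z=[L]\times B_y$ and $\delta(x,y)=f(Z)-f(B_{(x,y)})\ge0$. The sets $B_{(x,y)}$ arise from $Z$ by deleting disjoint parts, so submodularity gives
$$\sum_x\delta(x,y)\le f(Z)\le C([n]).$$
By submodularity and monotonicity,
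$$f\big((x,y)\mid\{x\}\times B_y\big)\ge f\big((x,y)\mid Z\big)\ge f\big((x,y)\mid B_{(x,y)}\big)-\delta(x,y)\ge R-\delta(x,y).\tag{7}$$
Some row $x$ has $\sum_y\delta(x,y)\le\eta:=|V|C([n])/L$. The restriction of $f$ to this row is co-entropic and, by (7), satisfies condition 1 for $H$ at rate $R-\eta$. Lemma 9 and (4) give $(R-\eta)\beta(H)\le\Gamma$.

If $H$ has no edges, the left sides of (7) sum over $y$ to at most $f(\{x\}\times V)\le\Gamma$. Averaging over $x$ gives the second claim. ∎

**Example 4.** Let $q$ be a prime power and let $H$ be the edgeless graph on $q$ vertices. Index the rows by the $q^2$ nonvertical lines of $\mathbb F_q^2$, so that $n=q^3$. Each point is a server of capacity $2/q$ that stores the rows of the lines through it. The graph $G$ is a rook's graph, which is perfect.

Any $a\le q$ lines cover at least $aq-\binom a2\ge aq/2$ points. Hence a set $T$ that meets $a$ rows has $C(T)\ge\min(a,q)$, and the two codes put $R=1$ in $\mathscr R_{\rm cut}$. Corollary 3 gives $R\le4/q$. Splitting each message among its $q$ servers and using the column code at each achieves $2/q$. Thus the bound of [3] is loose by a factor of at least $n^{1/3}/4$.

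This example does not use condition 3, and the bound of [4] also detects it. A different choice of $H$ defeats that bound too.

**Theorem 5.** *For every sufficiently large $m$, there is a problem with $n=m^{O(1)}$ messages and at most $m$ servers of equal capacity, each message being stored on $D=\Theta(\log m)$ servers, such that*

1. *$(1,\dots,1)\in\mathscr R_{\rm cut}\cap\mathscr R_{\rm grp}$;*
2. *$(R,\dots,R)\in\mathscr R^*$ implies $R\le(3D+1)/m$;*
3. *the symmetric capacity is at least $3D/m$.*

The proof is in Appendix C. It also shows that unit rates satisfy every converse derived from Shannon-type inequalities. It relies on two linear programming values computed in exact arithmetic in [7].

Theorem 5 uses only the case (4) of (3). The next example shows that the other junction sequences can also give an unbounded gain. It is modeled on the usual adversary for online load balancing [9].

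**Example 6.** Let the messages be the nodes of a complete $b$-ary tree with $d$ levels. A node of height $i\in\{0,\dots,d-1\}$ has rate $\lambda b^i$ and knows the other nodes of its height. Each root-to-leaf path is a server of capacity 1.

Sending the XOR of each level gives $f(S)=\lambda\sum_{i:\,S\text{ meets level }i}b^i$. For $\lambda=1-1/b$, this function satisfies conditions 1 and 3 and inequality (4).

However, no server meets two sibling subtrees. By condition 1 and (5), the value of any admissible $f$ on a subtree is at least the rate of its root plus the values on its child subtrees. Hence $\lambda db^{d-1}\le f([n])\le b^{d-1}$, that is, $\lambda\le1/d$. Time sharing achieves this value.

The gain tends to $d$ as $b\to\infty$. This is the largest possible gain for servers that store $d$ messages, since time sharing always achieves $R_j=C(\{j\})/d$.

## IV. Inner Bounds

### A. Separate Coding at the Servers

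**Proposition 7.** *Every problem with $m$ servers satisfies $\mathscr R_{\rm cut}\subseteq m\,\mathscr C$. If the capacities are equal and each message is stored on at least $D$ servers, then $\mathscr R_{\rm cut}\subseteq(m/D)\,\mathscr C$.*

*Proof.* Let $\mathbf R\in\mathscr R_{\rm cut}$. A message that is stored nowhere has rate zero. Assign every other message to a server of largest capacity among those that store it. The set $T_J$ assigned to $J$ satisfies $C(T_J)\le mC_J$. Thus server $J$ alone can deliver the messages in $T_J$ at rates $R_j/m$.

With equal capacities, $C(J)\le mC_J$, so each server can deliver rate $R_j/m$ for every message it stores. Each message can be split into $D$ parts that are sent by different servers. ∎

The gain $m/(3D+1)$ in Theorem 5 is therefore optimal up to a factor $3+1/D$ for equal capacities and replication $D$. Among all problems with $m$ servers it is optimal up to a factor $O(\log m)$.

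### B. Cooperative Linear Coding

The family $\mathcal J$ is *β-acyclic* [10] if each of its subfamilies can be ordered as a junction sequence. Examples are any two servers, intervals of $[n]$ (ordered by left endpoint), and root-to-leaf paths of a tree (in any order).

Fix a finite field $\mathbb F$. The $\mathbb F$-linear capacity region is defined with linear encoders, exact recovery, and lengths measured in field symbols. Call $f$ *$\mathbb F$-linear* if it is a limit of nonnegative multiples of functions $\rho(S)=\dim\sum_{j\in S}W_j$, where the $W_j$ are subspaces of a vector space over $\mathbb F$.

**Theorem 8.** *Let $\mathcal J$ be β-acyclic. For every side information graph and all link capacities, $\mathbf R$ lies in the $\mathbb F$-linear capacity region if and only if some $\mathbb F$-linear $f$ satisfies conditions 1 and 2 of Theorem 1.*

The proof is in Appendix D. On these families, (3) captures everything that the placement of messages imposes on linear codes.

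## V. Conclusion

We gave an outer bound that is never looser than the polymatroidal bound of [3]. On suitable problems with $m$ servers, it improves by a factor of order $m/\log m$ on the grouping bound combined with all pooled centralized converses. Its linear version is exact for linear codes on β-acyclic server families.

We do not know whether the largest possible gain has order $m$ or $m/\log m$. We also do not know how far $\mathscr R^*$ itself can be from the capacity region, beyond the factor $m$ of Proposition 7.

## Appendix A: Proof of Theorem 1

Take a sequence of codes with error probability $\epsilon\to0$ and $t_j/r\ge R_j-o(1)$. Let $Y$ collect all server outputs, and set
$$f_r(S)=H(Y\mid X_{S^c})/r .$$
The messages are independent, so $rf_r(S)=H(Y,X_{S^c})-t(S^c)$ is submodular. It is also monotone and vanishes on $\emptyset$. Since $f_r\le C([n])$, a subsequence converges to a polymatroid $f$.

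By Fano's inequality,
$$rf_r(j\mid B_j)=I(X_j;Y\mid X_{A_j})\ge(1-\epsilon)t_j-o(1).$$
This proves condition 1 and shows that $t_j/r$ is bounded. We may therefore assume $t_j/r\to w_j$. Now
$$t(S)/r+f_r(S^c)-f_r([n])=H(X_S\mid Y)/r .$$
The right side is a nonnegative combination of entropy functions, one for each value of $Y$. Its limit is (2), which proves condition 3.

For condition 2, let $Y'$ collect the outputs of the servers contained in some $P_i$. Put $U_i=P_1\cup\dots\cup P_i$ and $N_i=P_i\setminus S_i$. Given $Y'=y'$, the distribution of $X_{U_k}$ is a product $\prod_i\psi_i(x_{P_i})$.

Only $\psi_k$ involves $x_{N_k}$. Summing over $x_{N_k}$ leaves a function of $x_{S_k}$, which can be absorbed into an earlier factor. Repeating this step shows that the distribution of $X_{U_i}$ is a product of functions of $x_{P_1},\dots,x_{P_i}$, of which only the last involves $x_{N_i}$. Hence
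$$H(X_{N_i}\mid X_{U_{i-1}},Y')=H(X_{N_i}\mid X_{S_i},Y')\ge H(X_{N_i}\mid X_{S_i},Y).$$
Since $Y'$ is a function of $X_{U_k}$,
$$H(Y')=\sum_i\big[t(N_i)-H(X_{N_i}\mid X_{U_{i-1}},Y')\big]\le\sum_iI(X_{N_i};Y\mid X_{S_i})=r\sum_i\big[f_r(S_i^c)-f_r(P_i^c)\big].$$
The other outputs add at most $r\sum_{J\not\subseteq P_i\,\forall i}C_J$ to $H(Y)$. Dividing by $r$ and passing to the limit gives (3). ∎

## Appendix B: Centralized Problems

Co-entropic functions are closed under scaling, restriction, contraction $f\mapsto f(\cdot\mid Z)$, and merging of elements. On the function $h$ in (2), these operations act as scaling, contraction, restriction, and merging, respectively. Each preserves almost entropic functions.

The next lemma is a form of the known characterization for colocated sources [11], and its covering step follows [12]. We use the following theorem of Matúš [13]: if $h$ is almost entropic and $e_j\ge0$, then $S\mapsto\min_{I\subseteq S}[h(I)+e(S\setminus I)]$ is almost entropic.

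**Lemma 9.** *For a centralized problem on $V$ with capacity $c>0$, the following are equivalent.*

*(a) $\mathbf R$ lies in the capacity region.*

*(b) Some co-entropic $f$ has $f(V)\le c$ and $f(j\mid B_j)\ge R_j$ for all $j$.*

*(c) Some almost entropic $g$ has $g(V)\ge R(V)-c$, and $g(j)\le R_j$ and $g(j\mid A_j)=0$ for all $j$.*

*Proof.* Theorem 1 gives (a)⇒(b).

For (b)⇒(c), take $h$ and $w$ from (2). Monotonicity of $h$ gives $w_j\ge f(j)\ge R_j$, so $e_j=w_j-R_j\ge0$. Define
$$\theta(U)=h(U)-e(U)=R(U)+f(V\setminus U)-f(V),\qquad g(S)=\min_{U\supseteq S}\theta(U)-\min_U\theta(U).$$
To see that $g$ is almost entropic, add a duplicate $j'$ of each element $j$. Apply Matúš's theorem with weight $e_j$ on $j'$ and weight $h(V)$ on each original element. The resulting value on $S$ together with all duplicates is $e(V)+\min_{U\supseteq S}\theta(U)$. Contracting the duplicates gives $g$.

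For $j\notin U$,
$$\theta(U\cup\{j\})-\theta(U)=R_j-f\big(j\mid V\setminus(U\cup\{j\})\big).$$
This is at most $R_j$, and it is at most $0$ when $U\supseteq A_j$. Hence $g(j)\le R_j$ and $g(j\mid A_j)=0$. Also $g(V)\ge\theta(V)-\theta(\emptyset)=R(V)-f(V)$.

For (c)⇒(a), fix $\delta>0$ and approximate $g$ by the entropy function of a rational distribution. For suitable large $s$, its type class $\Omega$ of length $s$ has projections $\Omega_S$ with
$$\big|\log|\Omega_S|-s\,g(S)\big|\le\delta s .$$
By symmetry, all fibers of a projection $\Omega_{S\cup\{j\}}\to\Omega_S$ have the same size.

Embed $\Omega_j$ in $\{0,1\}^{t_j}$, where $t_j=\lceil s(R_j+\delta)\rceil$. By a union bound over random translates, $O(s)\,2^{t(V)}/|\Omega|$ translates of $\Omega$ cover the message space. The server names a translate that contains the message tuple. Receiver $j$ then has at most $2^{2\delta s}$ candidates, and the server sends the index of the correct one. This code has zero error and length $s(c+O(\delta))+O(\log s)$. Let $s\to\infty$ and then $\delta\to0$. ∎

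## Appendix C: Proof of Theorem 5

**Lemma 10.** *For each $k\ge1$, there is a graph $H_k$ on a set $V$ of $10^k$ vertices with $\beta(H_k)\ge(598/181)^k$. Moreover, there is a polymatroid $p$ on $V$ with $p(V)\le(56/17)^k$ and $p(y)=p(y\mid B_y)=1$ for all $y$.*

*Proof.* Baber et al. [7, Theorem 6.2] give a ten-vertex graph $H_1$, called $R^-$ there, with the following property. The maximum of $g(V)$ over polymatroids with $g(y)\le1$ and $g(y\mid A_y)=0$ is $114/17$. If the Zhang–Yeung inequality is also imposed, the maximum is $1212/181$.

Almost entropic functions satisfy that inequality. Thus Lemma 9 gives $\beta(H_1)\ge10-1212/181=598/181$. If $g$ attains the first maximum, then $p(S)=|S|+g(V\setminus S)-g(V)$ is the required polymatroid, with $p(V)=56/17$.

Let $H_k$ be the $k$th lexicographic power of $H_1$. In the product of graphs $H$ on $V$ and $H'$ on $V'$,
$$B_{(j,a)}=(B_j\times V')\cup(\{j\}\times B_a).$$
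It suffices to show that both bounds multiply. For $\beta$ this is known [14], and we include the short argument.

Let $f$ satisfy Lemma 9(b) for the product at unit rates. Contracting $B_j\times V'$ and restricting to $\{j\}\times V'$ gives
$$f(\{j\}\times V'\mid B_j\times V')\ge\beta(H').$$
Merging each block into one element then gives $f(V\times V')\ge\beta(H)\beta(H')$.

Next let $p,p'$ be polymatroids as in the lemma for $H,H'$, and let $b'=p'(V')$. With $S_j=\{a:(j,a)\in S\}$, define
$$p''(S)=\min_{I\subseteq V}\Big[b'p(I)+\sum_{j\notin I}p'(S_j)\Big].$$
This function is monotone and vanishes on $\emptyset$. It is at most 1 on singletons and at most $b'p(V)$ everywhere. If $I,\tilde I$ are optimal for $S,\tilde S$, then using $I\cup\tilde I$ for $S\cup\tilde S$ and $I\cap\tilde I$ for $S\cap\tilde S$ proves submodularity.

Let $I$ be optimal for $B_{(j,a)}\cup\{(j,a)\}$. We may take $I\subseteq B_j\cup\{j\}$. If $j\notin I$, the same $I$ gives a value smaller by 1 for $B_{(j,a)}$. If $j\in I$, then $I\setminus\{j\}$ gives a value smaller by at least $b'-p'(B_a)\ge1$. Hence $p''((j,a)\mid B_{(j,a)})\ge1$. Submodularity forces both this value and $p''((j,a))$ to equal 1. ∎

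**The construction.** The ratio $\gamma=(598/181)/(56/17)=10166/10136$ exceeds 1. Let $k$ be least with $\gamma^k\ge m$. Put $H=H_k$, $\beta=\beta(H)\le|V|$, and
$$c=3\beta/m,\qquad L=3m|V|^2,\qquad D=\lceil\log(4Lm)\rceil .$$
Then $|V|=m^{O(1)}$ and $D=\Theta(\log m)$, so $D\le m$ for large $m$. Also $c\ge(56/17)^k\ge1$.

Take the row problem of $H$ with $L$ rows and $m$ servers of capacity $c$. Store each row on a uniformly random set of $D$ servers, independently for different rows. The probability that some $a\le m/2$ rows use at most $a$ servers is at most
$$\sum_{1\le a\le m/2}L^am^a(a/m)^{aD}\le\sum_{a\ge1}(Lm2^{-D})^a<1 .$$
Fix a placement for which this does not happen, and discard empty servers.

**Membership in $\mathscr R_{\rm cut}$.** If $T$ meets $a$ rows, then
$$C(T)\ge c\min(a,\lfloor m/2\rfloor)\ge\min(a,\beta).$$
So either the row code or the column code serves $T$ at unit rates.

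**Membership in $\mathscr R_{\rm grp}$.** Assign each row to one server that stores it. Let $\pi_J(K)$ be the set of columns in which $K$ meets the rows assigned to $J$. With $p$ from Lemma 10, set
$$\varphi(P,K)=\sum_{J\in P}p(\pi_J(K)).$$
Each term is a polymatroid in $K$ that depends only on $K\cap J$ and is at most $c$. This gives all the requirements on $\varphi$ other than (1) and the rate constraints.

For (1), a server in $P\cap P'$ is handled by submodularity, and a server in only one of the two sets by monotonicity. If row $x$ is assigned to $J$, then $\pi_J(B_{(x,y)})\subseteq B_y$. Adding $(x,y)$ therefore raises the term of $J$ by 1, and the rate constraints hold.

Moreover, $(S,P)\mapsto|S|+\varphi(P,S^c)$ is a polymatroid on the messages and server outputs. It is submodular by (1), and monotone because each message changes $\varphi$ by at most 1. It satisfies the independence, encoding, decoding, and capacity constraints. Hence no Shannon-type converse excludes unit rates.

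**The new bound.** Here $\Gamma=cD$ and $C([n])\le3\beta\le3|V|$. Inequality (6) gives $R\le3D/m+1/m$.

**Achievability.** Split each message into $D$ parts, one for each server that stores it. Every server applies the column code to its parts, which supports rate $c/\beta=3/m$ per part. The total rate is $3D/m$. ∎

## Appendix D: Proof of Theorem 8

For a linear code, $H(Y\mid X_{S^c})$, measured in field symbols, is the rank of the column blocks of the encoding matrix indexed by $S$. The function $f$ in Appendix A is then $\mathbb F$-linear, which proves necessity.

For sufficiency, fix $\delta>0$. Taking direct sums, we can find an arbitrarily large $s$ and a matrix with $n$ column blocks whose rank function $\rho$ satisfies $|\rho(S)-sf(S)|\le\delta s$ for all $S$. Let $E$ be its row space, and let $E_S$ consist of the vectors of $E$ supported on the blocks in $S$. Then
$$\dim E_S=\rho([n])-\rho(S^c).$$
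Server $J$ can evaluate any vector of $E_J$ on the messages.

Let $u_J=\lceil sC_J\rceil$. By Rado's theorem on independent transversals, in its deficiency form [15, Ch. 11], one can choose $u_J$ vectors from each $E_J$ so that together they span a subspace $E'$ of dimension
$$\min_{\mathcal A\subseteq\mathcal J}\Big[\dim\sum_{J\in\mathcal A}E_J+\sum_{J\notin\mathcal A}u_J\Big].$$

Order $\mathcal A$ as a junction sequence $P_1,\dots,P_k$. The intersection of $E_{P_i}$ with $\sum_{l<i}E_{P_l}$ lies in $E_{S_i}$. Using (3), we obtain
$$\dim\sum_{J\in\mathcal A}E_J\ge\sum_i\big[\rho(S_i^c)-\rho(P_i^c)\big]\ge sf([n])-s\sum_{J\notin\mathcal A}C_J-2m\delta s .$$
Thus $E'$ has codimension at most $(2m+1)\delta s$ in $E$.

The servers broadcast the values of the chosen vectors. Receiver $j$ uses the vectors of $E'$ that vanish on $B_j$ and cancels its side information. It obtains a space of linear functionals of $x_j$ whose dimension is at least
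$$\rho(j\mid B_j)-(2m+1)\delta s\ge s\big(R_j-(2m+3)\delta\big).$$
Restrict $x_j$ to a subspace on which these functionals are jointly injective and whose dimension equals that of the space of functionals. The resulting code is linear and has zero error. Let $s\to\infty$ and then $\delta\to0$. ∎
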